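\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sh}{\mathsf h}
\newcommand{\tP}{\widetilde P}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{The Exact Normalized Spectral-Gap Constant of Sliding-Window
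Occupation Count Kernels on Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding a window of length $n$ along a stationary reversible Markov chain
$P$ induces a reversible kernel $\tP_n$ on occupation counts. Write
$c_m^\star$ for the infimum of $n\Gap(\tP_n)/\Gap(P)$ over irreducible
reversible chains on $m$ states and over $n\ge2$. Xiang and Zhang proved
\[
 \frac1{1080m}\le c_m^\star\le q_{m-2},
 \qquad q_0=\frac14,\quad q_{r+1}=q_r(1-q_r),
\]
and left open both the leading constant and the exact value for $m\ge3$.
We prove that
\[
 c_m^\star=q_{m-2}\qquad\text{for all sufficiently large }m.
\]
In particular, $1/c_m^\star=m+\log m+O(1)$. We also bound the comparison
cost of each individual chain by $O(\log(1/\pi_{\min})+\sqrt m\log m)$.
A cost linear in $m$ therefore requires exponentially small stationary
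masses. The proof compares the left and right completions of a partial
window, obtains the recursion for $q_r$ from a Hardy inequality for
excursions, and uses loop reversal to remove the contribution of
frequently visited states.
\end{abstract}

\tableofcontents

\section{Introduction}

A Poincar\'e inequality bounds the fluctuations of an observable by its
response to elementary moves. For a symmetric function of independent
samples, the Efron--Stein inequality~\cite{EfronStein} shows that one move
suffices: the variance is at most $n$ times the energy of replacing a
single sample. The maximal-correlation theorem of Dembo, Kagan and
Shepp~\cite{DKS} for partial sums is a closely related statement. Along a
Markov trajectory the samples can no longer be permuted freely. This paper
determines what that loss of symmetry costs.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary chain on a set $\Om$ of
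$m\ge2$ states, with irreducible reversible kernel $P$ and stationary law
$\pi$. With $e_x$ the unit vector indexed by $x$, put
\[
 K_t=\sum_{j=0}^{n-1}e_{X_{t+j}},
 \qquad
 \tP_n(k,k')=\Pp(K_1=k'\mid K_0=k).
\]
On the support of $K_0$, the kernel $\tP_n$ is irreducible and
reversible~\cite[Section~2]{XZ}. Xiang and Zhang~\cite{XZ} introduced the
constants
\[
 c_m^\star=\inf_{P,\ n\ge2}\frac{n\Gap(\tP_n)}{\Gap(P)},
 \qquad C_m^{\mathrm{opt}}=\frac1{c_m^\star},
\]
where $P$ ranges over the irreducible reversible kernels on $m$ states.
Their main theorem states that, for every $m\ge2$,
\begin{equation}
 \frac1{1080m}\le c_m^\star\le q_{m-2},
 \qquad q_0=\frac14,\quad q_{r+1}=q_r(1-q_r),
 \label{eq:XZ}
\end{equation}
and that $1/q_{m-2}=m+\log m+O(1)$. They also proved $c_2^\star=q_0$.
The upper bound comes from chains with one dominant state and $m-1$ nested
rare states. We show that, once $m$ is large, no other chain has a larger
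comparison cost.

\subsection{Notation and conventions}

As in~\cite{XZ}, $\Gap$ is the right spectral gap $1-\lambda_2$, periodic
kernels are allowed, and a one-point kernel has gap $1$. We set
\[
 \gamma=\min\{1,\Gap(P)\},\qquad T=n\gamma,\qquad
 \cE(f)=\ip{f}{f-Pf}_\pi,\qquad \tau_x=\min\{t\ge0:X_t=x\}.
\]
Since $\operatorname{tr}P\ge0$, we have $\Gap(P)\le m/(m-1)$. The symbols
$\Pp_x,\E_x$ indicate conditioning on $X_0=x$, and $\|\cdot\|$ is the
$L^2$ norm under the stationary law. For a nonconstant function $F$ on the
support of $K_0$, write
\[
 H_t=F(K_t),\qquad \Delta_t=H_{t+1}-H_t,\qquad
 \cD=\tfrac12\E\Delta_0^2,\qquad
 \cR=\frac{\gamma\Var(H_0)}{n\cD}.
\]
Then $\sup_F\cR=\gamma/(n\Gap(\tP_n))$. The numbers $Y_r=1/q_r$ satisfy
\begin{equation}
 Y_0=4,\qquad Y_{r+1}=Y_r+1+\frac1{Y_r-1},\qquad
 r+4\le Y_r\le\tfrac43r+4.
 \label{eq:Y}
\end{equation}
The letter $C$, with or without a subscript, denotes an absolute constant.

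\subsection{Main results}

\begin{theorem}[Exact constant on large state spaces]
\label{thm:exact}
There is an absolute constant $m_0$ such that, for every irreducible
reversible kernel $P$ on $m\ge m_0$ states and every $n\ge1$,
\begin{equation}
 \Gap(\tP_n)>q_{m-2}\,\frac{\Gap(P)}n.
 \label{eq:exact}
\end{equation}
Consequently, for $m\ge m_0$,
\[
 c_m^\star=q_{m-2},
\]
and the infimum is not attained. In particular,
$C_m^{\mathrm{opt}}=m+\log m+O(1)$.
\end{theorem}

The proof of \eqref{eq:exact} is self-contained. The equality then follows
from the upper bound in \eqref{eq:XZ}, which is
\cite[Theorem~1.4]{XZ}. We do not compute $m_0$, and we do not determine
$c_m^\star$ for $3\le m<m_0$.

The second theorem holds for every $m$ and takes the stationary law into
account. Let $\pi_{\min}=\min_x\pi_x$, and let $\kappa$ be the least
cardinality of a set of stationary mass at least $1/2$.

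\begin{theorem}[Kernel-dependent comparison]
\label{thm:kernel}
For every irreducible reversible kernel $P$ on $m\ge2$ states and every
$n\ge1$,
\[
 \frac{\Gap(P)}{n\Gap(\tP_n)}
 \le d_*+\log(1+d_*)+C\sqrt\kappa\,\log(2\kappa),
 \qquad
 d_*=\min\Bigl\{m-\kappa,\ \log\frac1{\pi_{\min}}\Bigr\}.
\]
\end{theorem}

For example, the comparison cost is $O(\sqrt m\log m)$ for every
irreducible symmetric kernel, and for simple random walk on every
connected graph with $m$ vertices. The bound \eqref{eq:XZ} gives $O(m)$ in
these cases.

\subsection{Proof sketch of Theorem~\ref{thm:exact}}

A word shorter than $n$ can be completed to a window by running the chain
from either end. Averaging $F$ over the two completions gives two numbers,
$U$ and $V$. As the word grows to the right, $U$ is a martingale, whereas
each increment of $V$ is a conditional expectation of one window shift.
Because $F$ depends only on counts, $U=V$ whenever the word begins and ends
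at the same state.

We couple the two ends to bound $U-V$ in a Lyapunov-weighted norm. A
Hardy-type multiplier turns this into Theorem~\ref{thm:kernel}, with an
additional negative term coming from the end of the window. It follows
that a chain with $\cR\ge m$ has only $O(\log m)$ states of mass at least
$m^{-3}$, and that $T\ge m^2/(C\log m)$.

For such a chain we cut the path at its heaviest state. The rarely visited
states obey a Hardy inequality whose constant is governed by
\eqref{eq:Y}. If some other state is visited often, loop reversal shows
that it contributes a negligible amount. This saves one step of the
recursion, and that step absorbs all errors. If no such saving is
available, the errors are absorbed by the negative end term.

\subsection{Related work and attribution}

The closest earlier work is~\cite{XZ}. It extends a kernel-dependent bound
of order $1/n$ for strictly positive chains due to Xiang, Xin and
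Zhang~\cite{XXZ}. Besides the upper bound, we take three things
from~\cite{XZ}: the short-window argument of Lemma~\ref{lem:ends}(c), the
idea of cutting at an anchor and applying a Hardy inequality to each
excursion, and the use of the martingale Carleson embedding in this
problem. Their lower bound combines Efron--Stein over excursions with an
average over anchors. We replace that step by the two completions.

Several other devices are adapted from standard sources. Comparing a sum
with a martingale goes back to Gordin~\cite{Gordin}, and doing so in both
time directions to Lyons and Zheng~\cite{LZ}.
Proposition~\ref{prop:compare} is modeled on the weighted-norm proof of
Harris' theorem by Hairer and Mattingly~\cite{HM}. That a Poincar\'e
inequality yields Lyapunov functions is well known~\cite{CGZ,CG}; we need a
version with the exact rate $\gamma$ and a prescribed minorant.
Supersolutions and Riccati inequalities are classical routes to Hardy
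inequalities; see~\cite{KPP,KKPZ}.

\subsection{Proof roadmap and paper structure}

Section~\ref{sec:prelim} introduces the completions and three elementary
tools. Section~\ref{sec:compare} compares the completions, and
Section~\ref{sec:kernel} proves Theorem~\ref{thm:kernel}.
Section~\ref{sec:extremal} describes nearly extremal chains and proves the
excursion Hardy inequality. Section~\ref{sec:energy} estimates the
excursion energy, and Section~\ref{sec:final} completes the proof of
Theorem~\ref{thm:exact}.

\section{Partial windows and their completions}
\label{sec:prelim}

Let $\cF_{s,t}=\sigma(X_s,\ldots,X_t)$. Given $\cF_{s,t}$, the paths
$(X_{s-j})_{j\ge0}$ and $(X_{t+j})_{j\ge0}$ are independent $P$-chains.
We use this fact throughout.

\subsection{The two completions}

For $0\le t-s\le n-1$, define
\begin{gather*}
 U_{s,t}=\E[H_s\mid\cF_{s,t}],\qquad
 V_{s,t}=\E[H_{t-n+1}\mid\cF_{s,t}],\qquad
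 D_{s,t}=U_{s,t}-V_{s,t},\\
 g_{s,t}=\E[\Delta_{t-n}\mid\cF_{s,t}],\qquad
 g'_{s,t}=\E[\Delta_s\mid\cF_{s,t}].
\end{gather*}
We abbreviate $\cF_t=\cF_{0,t}$, $V_t=V_{0,t}$ and $g_t=g_{0,t}$.

\begin{lemma}[Completion identities]
\label{lem:completion}
If $X_s=X_t$, then $D_{s,t}=0$. For $1\le t-s\le n-1$,
\[
 V_{s,t}-V_{s,t-1}=g_{s,t},\qquad U_{s+1,t}-U_{s,t}=g'_{s,t},
\]
and $g_{s,t}$ depends only on $X_s$, $X_t$ and the counts of
$(X_s,\ldots,X_t)$.
\end{lemma}

\begin{proof}
Let $k=\sum_{j=s}^te_{X_j}$, let $|k|=t-s+1$, and put
$u(x,k)=\E_xF(k+\sum_{j=1}^{n-|k|}e_{X_j})$. Then $U_{s,t}=u(X_t,k)$ and
$V_{s,t}=u(X_s,k)$, which proves the first assertion. By the Markov
property, $V_{s,t-1}=\E[H_{t-n}\mid\cF_{s,t}]$ and
$U_{s+1,t}=\E[H_{s+1}\mid\cF_{s,t}]$. This gives both increment formulas.
In particular, $g_{s,t}=u(X_s,k)-u(X_s,k-e_{X_t})$.
\end{proof}

\begin{lemma}[Window ends and short windows]
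\label{lem:ends}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\Var(V_0)\le2\cD/\gamma^2$.
\item[(b)] If $L,S\ge0$ and $L+S=n-1$, then
$\Var(H_0)\le\Var(V_S)+\frac2{\sqrt6}(L+1)^2\cD$.
\item[(c)] If $T\le1$, then $\cR\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\E H_0=0$ and let $f(x)=\E_xH_0$. Then $V_0=f(X_0)$ and
$\E_x\Delta_0=(Pf-f)(x)$. Hence
$\gamma^2\|f\|^2\le\|f-Pf\|^2\le2\cD$, which is (a).

For (b), consider the mutually orthogonal projections
$\Pi_t=\E[\,\cdot\mid\cF_{-\infty,t}]-\E[\,\cdot\mid\cF_{-\infty,t-1}]$,
and put $\alpha_t=\|\Pi_tH_0\|$. By reversal, $V_S$ has the law of
$U_{0,S}$, so
\[
 \Var(H_0)-\Var(V_S)=\sum_{j=1}^L\alpha_{n-j}^2.
\]
Stationarity gives $\|\Pi_tH_1\|=\alpha_{t-1}$. Therefore
$\sum_t(\alpha_t-\alpha_{t-1})^2\le\sum_t\|\Pi_t\Delta_0\|^2\le2\cD$.
Since $\alpha_n=0$, the numbers $\alpha_{n-j}$ are partial sums of these
differences. The squared norm of the partial-sum operator on $\mathbb R^L$
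is the norm of the matrix $(i\wedge j)_{i,j\le L}$. It is at most
\[
 \Bigl(\sum_{i,j\le L}(i\wedge j)^2\Bigr)^{1/2}
 \le\Bigl(\iint_{[0,L+1]^2}(x\wedge y)^2\,dx\,dy\Bigr)^{1/2}
 =\frac{(L+1)^2}{\sqrt6}.
\]

Part (c) is the argument of \cite[Lemmas~3.1 and~3.2]{XZ}. Reversal gives
$\E[H_0\mid X_{n-1}]=f(X_{n-1})$, so $\E H_0H_n=\ip f{Pf}_\pi$. Let $f_+$
be the projection of $f$ onto the eigenvalues in $[0,1-\gamma]$. Applying
Cauchy--Schwarz to $2\|f_+\|^2=\E[H_0(f_+(X_0)+f_+(X_{n-1}))]$ yields
$\|f_+\|^2\le\frac12(1+(1-\gamma)^{n-1})\Var(H_0)$. Thus
$\E H_0H_n\le(1-\gamma)\|f_+\|^2\le\frac12(1+e^{-T})\Var(H_0)$, and
\[
 n^2\cD\ge\tfrac12\E(H_n-H_0)^2\ge\tfrac12(1-e^{-T})\Var(H_0)
 \ge\tfrac T4\Var(H_0).\qedhere
\]
\end{proof}

\subsection{Weights, Carleson embedding, and concave relabeling}

For $w\colon\Om\to(0,\infty)$, put $w_{s,t}=w(X_s)+w(X_t)$ and
$\cD_w=\E[\Delta_0^2/w_{0,n}]$. The first tool divides the energy of a
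shift between its two endpoints.

\begin{lemma}[Sharing the energy]
\label{lem:share}
If $[s,t]\subseteq[r,r+n]$, then
\[
 \E[\Delta_r\mid\cF_{s,t}]^2
 \le\bigl(P^{s-r}w(X_s)+P^{r+n-t}w(X_t)\bigr)\,
 \E\bigl[\Delta_r^2/w_{r,r+n}\bigm|\cF_{s,t}\bigr].
\]
Moreover, $\E[w(X_n)\Delta_0^2/w_{0,n}]=\cD$.
\end{lemma}

\begin{proof}
The inequality is conditional Cauchy--Schwarz. Reversing
$(X_0,\ldots,X_n)$ preserves $\Delta_0^2$ and exchanges the endpoints. So
the last expectation is unchanged when $w(X_n)$ is replaced by $w(X_0)$,
and the two versions add up to $2\cD$.
\end{proof}

\begin{lemma}[Carleson embedding]
\label{lem:carleson}
Let $(G_s)_{0\le s\le S}$ be a martingale for a filtration
$(\mathcal G_s)$. If $\alpha_s\ge0$ and
$\E[\sum_{r=s}^S\alpha_r\mid\mathcal G_s]\le c$ for every $s$, then
$\E\sum_s\alpha_sG_s^2\le4c\,\E G_S^2$.
\end{lemma}

\begin{proof}
Put $G_s^*=\max_{r\le s}G_r^2$ and $G_{-1}^*=0$. The sum is at most
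$\sum_s(G_s^*-G_{s-1}^*)\sum_{r\ge s}\alpha_r$, whose mean is at most
$c\,\E G_S^*$. Apply Doob's inequality.
\end{proof}

\begin{lemma}[Concave relabeling]
\label{lem:concave}
Let $0\le\psi_0<\cdots<\psi_r$, let $\psi\colon\Om\to[\psi_0,\infty)$, and
put $d_i=1-\psi_{i-1}/\psi_i\in(0,1]$. Suppose that
\[
 y_i-y_{i-1}=d_is_i,\qquad s_i>0\qquad(1\le i\le r),
\]
and that $y_i-s_i$ is nondecreasing in $i$. Let $\Phi$ interpolate the
points $(\psi_i,y_i)$ linearly and be constant beyond $\psi_r$. Then
$y=\Phi\circ\psi$ satisfies $Py\le y$ wherever $P\psi\le\psi$, and
\[
 y-Py\ge s_i\,\frac{\psi-P\psi}{\psi}
 \qquad\text{on }\{\psi=\psi_i\},\quad 1\le i\le r.
\]
\end{lemma}

\begin{proof}
On $[\psi_{i-1},\psi_i]$, the graph of $\Phi$ is a line with slope
$s_i/\psi_i$ and intercept $y_i-s_i$. Consecutive lines meet at a positive
abscissa and their intercepts are nondecreasing, so their slopes are
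nonincreasing. Thus $\Phi$ is concave and nondecreasing, and
$Py\le\Phi(P\psi)$. Both claims follow, because $s_i/\psi_i$ is a
supergradient at $\psi_i$.
\end{proof}

We call the choice $y_0=1$, $s_i=y_i/5$ the \emph{geometric relabeling}.
It satisfies
\begin{equation}
 y_i=\prod_{j\le i}(1-d_j/5)^{-1}\le(5/4)^{d_1+\cdots+d_i},
 \qquad \log(5/4)<0.2232.
 \label{eq:geometric}
\end{equation}

\section{Comparing the two completions}
\label{sec:compare}

Fix a set $\Om_0$ with $|\Om_0|=\kappa$ and $\pi(\Om_0)\ge1/2$. For a large
absolute constant $C_1$, define
\[
 W=\Bigl\lceil\frac{C_1\log(2\kappa)}\gamma\Bigr\rceil,\qquad
 R=\Bigl(\frac{\mathrm{Id}+P}2\Bigr)^W,\qquad
 \delta(x)=\sum_{z\in\Om_0}|R(x,z)-\pi_z|.
\]

\subsection{A Lyapunov function with the exact rate}

\begin{lemma}[Lyapunov majorant]
\label{lem:lyapunov}
There is a function $\theta>1+16\delta$ such that
\[
 \pi(\theta)\le1.005,\qquad \theta-P\theta\ge\gamma(\theta-1.01).
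\]
\end{lemma}

\begin{proof}
The norm $\|f\|_*=(\|f\|^2+\cE(f)/\gamma)^{1/2}$ does not increase when $f$
is replaced by $|f|$. By the spectral theorem,
\[
 \|R(\one_z-\pi_z)\|_*^2
 \le\sup_{a\ge\gamma}(1+a/\gamma)e^{-aW}=2e^{-\gamma W}.
\]
So for $C_1$ large, $f_0=16\delta+1/400$ satisfies $\|f_0\|_*\le1/200$.
The quadratic form
\[
 \mathcal Q(f)=\cE(f)-\gamma\Var_\pi(f)+\gamma\pi(f)^2
\]
obeys $\gamma\pi(f)^2\le\mathcal Q(f)\le\gamma\|f\|_*^2$. Its sublevel sets
in $\{f\ge f_0\}$ are therefore compact, and it has a minimizer $f$ there
with $\pi(f)\le1/200$. Increasing one coordinate of $f$ cannot decrease
$\mathcal Q$. Hence $f-Pf\ge\gamma(f-2\pi(f))$ pointwise. Take
$\theta=1+f$.
\end{proof}

Let $\theta_1<\cdots<\theta_r$ be the values of $\theta$, put $\theta_0=1$
and $d_i=1-\theta_{i-1}/\theta_i$, and call $d=\sum_id_i$ the
\emph{depth}. Since $d_i\le\min\{1,\log(\theta_i/\theta_{i-1})\}$, we have
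$d\le\log a+\#\{\theta>a\}$ for every $a\ge1$. The set $\{\theta\le2\}$ has
mass at least $1/2$, and $\theta(x)\le2/\pi_x$. Consequently,
\begin{equation}
 d\le m-\kappa+1,\qquad
 d\le\log(2/p)+\#\{x:\pi_x<p\}\quad(0<p\le1).
 \label{eq:depth}
\end{equation}

Let $\omega$ be the geometric relabeling of $\theta$ with these nodes.

\begin{lemma}[Properties of the weight]
\label{lem:omega}
We have $1\le\omega\le\theta$, and $\omega\ge1.1$ on $\{\delta>1/16\}$.
Furthermore,
\[
 R\omega\le1+\frac\omega{100},\qquad
 P^j\omega\le2\omega\quad(j\ge0),\qquad
 P^j\omega\le3\quad(\gamma j\ge\tfrac65d).
\]
\end{lemma}

\begin{proof}
Since $\theta_i=\prod_{j\le i}(1-d_j)^{-1}$, formula \eqref{eq:geometric}
gives $\omega\le\theta$. On $\{\theta=\theta_i\}$ it also gives
$\omega\ge1+\frac15\sum_{j\le i}d_j\ge1+\frac15(1-1/\theta)$. This is at
least $1.1$ when $\theta\ge2$. By Lemmas~\ref{lem:concave}
and~\ref{lem:lyapunov},
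\[
 \omega-P\omega\ge\frac{\gamma\omega}{5\theta}(\theta-1.01)
 \ge\frac\gamma5(\omega-1.01).
\]
Iteration yields $P^j\omega\le1.01+(1-\gamma/5)^j(\omega-1)$, and hence
$R\omega\le1.01+(1-\gamma/10)^W(\omega-1)$. The three estimates follow,
because $(1-\gamma/10)^W\le1/100$ for $C_1$ large and
$\omega\le e^{0.24d}$.
\end{proof}

\subsection{Coupling the ends of a word}

\begin{proposition}[Weighted comparison]
\label{prop:compare}
For $0\le t-s\le n-1$,
\[
 \E\bigl[D_{s,t}^2/\omega_{s,t}\bigr]\le C\kappa W^2\,\cD_\omega.
\]
\end{proposition}

\begin{proof}
Let $\beta=\max_{0\le t<n}\|D_{0,t}/\sqrt{\omega_{0,t}}\|$. By
stationarity it suffices to bound $\beta$. Lemmas~\ref{lem:share}
and~\ref{lem:omega} give
\begin{equation}
 \E\bigl[\E[\Delta_r\mid\cF_{s,t}]^2/\omega_{s,t}\bigr]\le2\cD_\omega
 \qquad\text{whenever }[s,t]\subseteq[r,r+n].
 \label{eq:weighted-g}
\end{equation}
If $t+2W>n-1$, then $D_{0,t}=\sum_{r=t-n+1}^{-1}\E[\Delta_r\mid\cF_t]$ has
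fewer than $2W$ terms. Its weighted norm is at most $2W\sqrt{2\cD_\omega}$.

Suppose now that $t+2W\le n-1$. Let $I,J$ be independent
$\operatorname{Bin}(W,1/2)$ variables, independent of the chain. Given
$\cF_t$, the states $x=X_{-I}$ and $x'=X_{t+J}$ are independent, with laws
$\mu=R(X_0,\cdot)$ and $\mu'=R(X_t,\cdot)$. Put
$\nu(z)=\mu(z)\wedge\mu'(z)$ if this number is at least $1/(8\kappa)$, and
$\nu(z)=0$ otherwise. With $|\nu|$ the total mass of $\nu$, define
\[
 \rho_0=1-\frac{\nu(x)\nu(x')}{\mu(x)\mu'(x')},\qquad
 \rho=\rho_0+\one_{\{x=x'\}}\frac{|\nu|\,\nu(x)}{\mu(x)\mu'(x')}.
\]
Then $0\le\rho_0\le1$ and $0\le\rho\le9\kappa$. Integrating $\rho$ over
either $x$ or $x'$ gives $1$. Hence, given $\cF_t$, the density $\rho$
preserves the law of the left data $(I,(X_j)_{j<0})$. It also preserves the
law of the right data $(J,(X_j)_{j>t})$. In particular,
\[
 D_{0,t}=\E[\rho\,(U_{0,t+J}-V_{-I,t})\mid\cF_t].
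\]
Use Lemma~\ref{lem:completion} to extend both words to $[-I,t+J]$. Since
$D_{-I,t+J}=0$ on $\{x=x'\}$, we obtain
\begin{equation}
 D_{0,t}=\E\Bigl[\rho_0D_{-I,t+J}
 +\rho\sum_{i=1}^Ig'_{-i,t+J}+\rho\sum_{j=1}^Jg_{-I,t+j}\Bigm|\cF_t\Bigr].
 \label{eq:coupling}
\end{equation}

We claim that
\begin{equation}
 \E[\rho_0^2\,\omega_{-I,t+J}\mid\cF_t]
 \le2+\frac{\omega_{0,t}}{100}-2|\nu|^2\le0.97\,\omega_{0,t}.
 \label{eq:contraction}
\end{equation}
The first inequality follows from $\rho_0^2\le\rho_0$,
$\E[1-\rho_0\mid\cF_t]=|\nu|^2$, $\omega_{-I,t+J}\ge2$ and
Lemma~\ref{lem:omega}. If $\delta(X_0)$ and $\delta(X_t)$ are both at most
$1/16$, summing over $\Om_0$ gives
$|\nu|\ge\frac12-\frac18-\frac18=\frac14$. Then
$2-2|\nu|^2\le\frac{15}{16}\omega_{0,t}$. Otherwise $\omega_{0,t}\ge2.1$,
so $2\le\frac{20}{21}\omega_{0,t}$. This proves \eqref{eq:contraction}. By
conditional Cauchy--Schwarz and the independence of $(I,J)$ from the chain,
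the first term of \eqref{eq:coupling} has weighted norm at most
$\sqrt{0.97}\,\beta$.

For $1\le i\le W$, the weight $\omega_{-i,t+J}$ is a function of the left
data plus a function of the right data. Therefore
\[
 \E[\rho^2\omega_{-i,t+J}\mid\cF_t]
 \le9\kappa\,\E[\omega_{-i,t+J}\mid\cF_t]\le18\kappa\,\omega_{0,t}.
\]
By Cauchy--Schwarz and \eqref{eq:weighted-g}, the term
$\E[\rho\one_{\{i\le I\}}g'_{-i,t+J}\mid\cF_t]$ has weighted norm at most
$6\sqrt{\kappa\cD_\omega}$. The terms indexed by $j$ are bounded in the same
way. Altogether,
$\beta\le\sqrt{0.97}\,\beta+12W\sqrt{\kappa\cD_\omega}$.
\end{proof}

\section{The kernel-dependent bound}
\label{sec:kernel}

We prove Theorem~\ref{thm:kernel} with an extra negative term, which will
force nearly extremal windows to be long.

\begin{proposition}[Depth bound]
\label{prop:depth}
There is a number $\Lambda$, depending only on $P$, such that
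$0<\Lambda\le d+\log(1+d)+C\sqrt\kappa\log(2\kappa)$ and
\begin{equation}
 \cR\le\Lambda+5-\frac\Lambda{50}\min\Bigl\{1,\frac\Lambda T\Bigr\}.
 \label{eq:depth-bound}
\end{equation}
\end{proposition}

\begin{proof}
\emph{The multiplier.}
Relabel $\theta$ with $y_r=1/2$ and $s_i=y_i^2$. This is allowed because
$y-y^2$ is positive and increasing on $(0,1/2]$. The resulting function
satisfies
\[
 y-Py\ge\gamma y^2(1-1.01/\theta)\ge\gamma y^2(1-2/\omega).
\]
We have $1/y_{i-1}=1/y_i+d_i/(1-d_iy_i)$. With $t_i=\sum_{j>i}d_j$, it
follows that $1/y_i\ge2+t_i$, and then that
$1/y_{i-1}-1/y_i\le d_i+d_i/(1+t_i)$. Since
$\sum_id_i/(1+t_i)\le\int_0^d(1\vee t)^{-1}dt$,
\[
 d+2\le1/y_0\le d+\log(1+d)+3.
\]
Let $\Gamma=C_2\sqrt\kappa\log(2\kappa)\ge12$, with $C_2$ fixed below. Put
\[
 \Lambda=\frac1{y_0}+\Gamma,\qquad h=\Lambda y,\qquad
 a=1-\frac1h,\qquad a'=1-\frac1{Ph}.
\]
Then $h>1$, both $a$ and $a'$ are at least $\Gamma/\Lambda$, and
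\begin{equation}
 a-a'\ge\frac{h-Ph}{h^2}\ge\frac\gamma\Lambda\Bigl(1-\frac2\omega\Bigr).
 \label{eq:riccati}
\end{equation}

\emph{The main part of the window.}
By Lemma~\ref{lem:ends}(c), we may assume $T\ge1$. Define $L$ and $S$ by
$L+1=\min\{n,\lfloor6\Lambda/(5\gamma)\rfloor\}$ and $S=n-1-L$. We show
that
\begin{equation}
 \E(V_S-V_0)^2\le S\Lambda\cD/\gamma.
 \label{eq:main-part}
\end{equation}
Assume $S\ge1$. Then $\gamma L\ge\frac65\Lambda-2\ge\frac65d$, so
$P^j\omega\le3$ for $j\ge L$. Set
\[
 Z_t=\E[V_S-V_t\mid\cF_t]=\E[D_{-L,t}\mid\cF_t]\qquad(0\le t\le S).
\]
Because $\E[\omega_{-L,t}\mid\cF_t]\le4\omega(X_t)$,
Proposition~\ref{prop:compare} gives
\begin{equation}
 \E[Z_t^2/\omega(X_t)]\le C\kappa W^2\cD_\omega.
 \label{eq:Z}
\end{equation}
Expanding the square of $V_S-V_0=\sum_{t=1}^Sg_t$ shows that
\[
 \E(V_S-V_0)^2=\sum_{t=1}^S\E[(Z_t+g_t)^2-Z_t^2].
\]
Also $Z_{t-1}=\E[Z_t+g_t\mid\cF_{t-1}]$, so Cauchy--Schwarz gives
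\[
 0\le\E\frac{(Z_t+g_t)^2}{h(X_t)-1}-\E\frac{Z_{t-1}^2}{Ph(X_{t-1})-1}.
\]
Add these inequalities for $1\le t\le S$, use $Z_S=0$, and discard the
negative term containing $Z_0$. The result is
\begin{equation}
 \E(V_S-V_0)^2\le\sum_{t=1}^S
 \E\Bigl[\frac{(Z_t+g_t)^2}{a(X_t)}-\frac{Z_t^2}{a'(X_t)}\Bigr].
 \label{eq:multiplier}
\end{equation}

Let $b=12\gamma\Lambda/(\Gamma^2\omega)$. Since $b\Gamma/\Lambda\le1$,
\[
 a'-\frac1{1/a'+b}=\frac{b\,a'^2}{1+ba'}
 \ge\frac{b(\Gamma/\Lambda)^2}{1+b\Gamma/\Lambda}
 \ge\frac{6\gamma}{\Lambda\omega}.
\]
With \eqref{eq:riccati}, this gives
$a\ge(1/a'+b)^{-1}+\frac\gamma\Lambda(1+4/\omega)$. By Cauchy--Schwarz, the
$t$th summand in \eqref{eq:multiplier} is thus at most
\begin{equation}
 \E[b(X_t)Z_t^2]
 +\frac\Lambda\gamma\E\Bigl[\frac{\omega(X_t)}{\omega(X_t)+4}\,g_t^2\Bigr].
 \label{eq:two-terms}
\end{equation}
By \eqref{eq:Z}, we can fix $C_2$ so that the first term is at most
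$\Lambda\cD_\omega/(5\gamma)$. For the second term, Lemma~\ref{lem:share}
and $n-t\ge L$ give
\[
 g_t^2\le(\omega(X_t)+3)\,\E[\Delta_{t-n}^2/\omega_{t-n,t}\mid\cF_t].
\]
Moreover, $\omega(\omega+3)/(\omega+4)\le\omega-\frac15$. By the identity in
Lemma~\ref{lem:share}, the second term of \eqref{eq:two-terms} is at most
$\frac\Lambda\gamma(\cD-\cD_\omega/5)$. The multiples of $\cD_\omega$
cancel, and \eqref{eq:main-part} follows.

\emph{The ends.}
If $S\ge1$, then $n\ge\Lambda/\gamma$. Hence $\sqrt{S\Lambda/\gamma}\le n$
in all cases. Lemma~\ref{lem:ends}(a), \eqref{eq:main-part} and $T\ge1$
yield
\[
 \Var(V_S)\le\bigl(\sqrt2/\gamma+\sqrt{S\Lambda/\gamma}\,\bigr)^2\cD
 \le(S\Lambda+5n)\cD/\gamma.
\]
Since $\frac2{\sqrt6}\cdot\frac65<\frac{49}{50}$, Lemma~\ref{lem:ends}(b)
adds at most $\frac{49}{50}(L+1)\Lambda\cD/\gamma$. Finally, $S+L+1=n$ and
$L+1\ge\min\{n,\Lambda/\gamma\}$. This proves \eqref{eq:depth-bound}.
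\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
If the count support is a single point, the left side is at most $2$.
Otherwise it is at most $\frac m{m-1}(\Lambda+5)\le\Lambda+C$, because
$\Lambda\le Cm$. By \eqref{eq:depth} with $p=\pi_{\min}$, we have
$d\le d_*+1$.
\end{proof}

\section{Nearly extremal chains}
\label{sec:extremal}

In this section and the next we assume
\begin{equation}
 \cR\ge m
 \label{eq:assume}
\end{equation}
and take $m$ sufficiently large. All asymptotic notation refers to
$m\to\infty$ and is uniform over the triples $(P,n,F)$ satisfying
\eqref{eq:assume}. The symbol $\tO$ allows a factor $C(\log m)^C$.

\subsection{The anchor and the frequently visited states}

\begin{lemma}[Structure]
\label{lem:structure}
Each of $\kappa$, $\#\{x:\pi_x\ge m^{-3}\}$ and $m^2/T$ is $O(\log m)$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:depth} and \eqref{eq:depth} give
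\[
 m-5\le\Lambda\le m-\kappa+1+\log(1+m)+C\sqrt\kappa\log(2\kappa).
\]
So $\kappa=O(\log m)$, and both $\Lambda$ and $d$ equal $m+O(\log m)$. The
second claim follows from \eqref{eq:depth} with $p=m^{-3}$. The third
follows because the negative term in \eqref{eq:depth-bound} has size
$O(\log m)$.
\end{proof}

Fix a state $v$ of maximal mass. Then $1/\pi_v\le2\kappa=O(\log m)$. Put
$\eta=1-\pi_v$ and
\[
 \sG=\{x\ne v:\pi_x\ge\eta m^{-3}\},\qquad
 \sA=\{x\in\sG:\pi_xT\ge\sqrt m\},\qquad
 \sB=\Om\setminus(\sA\cup\{v\}).
\]
We regard $\sA$ as the set of frequently visited states. Define
\[
 \varepsilon=\frac{\pi(\sB)}{\pi_v}+\frac1T,\qquad
 \lambda=\frac\gamma{1+\varepsilon},\qquad
 \sigma=\begin{cases}
 1,&\text{if }\sA\ne\emptyset\text{ or }|\sG|\ge m^{1/4},\\
 0,&\text{otherwise.}
 \end{cases}
\]
At most $O(\log m)$ states of $\sB$ have mass at least $m^{-3}$, and each of
them has mass below $\sqrt m/T$. If $\sigma=0$, then
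$\eta/2\le\pi(\sG)\le m^{3/4}/T$. Therefore
\begin{equation}
 \varepsilon=\tO(m^{-3/2}),\qquad\text{and}\qquad
 (\eta+\varepsilon)T=\tO(m^{3/4})\quad\text{if }\sigma=0.
 \label{eq:epsilon}
\end{equation}
From now on,
\[
 L+1=\lfloor6m/(5\gamma)\rfloor,\qquad S=n-1-L.
\]
By Lemma~\ref{lem:structure}, $S=(1-o(1))n$.

\subsection{Hitting the anchor}

Let $f(v)=0$ and $v\notin E\subseteq\Om$. Then
$\|f\one_E\|\le\|(f-\pi(f))\one_E\|+|\pi(f)|\sqrt{\pi(E)}$, while
$\Var_\pi(f)\ge\|(f-\pi(f))\one_E\|^2+\pi_v\pi(f)^2$. By Cauchy--Schwarz,
\begin{equation}
 \|f\one_E\|^2\le\Bigl(1+\frac{\pi(E)}{\pi_v}\Bigr)\Var_\pi(f)
 \le\Bigl(1+\frac{\pi(E)}{\pi_v}\Bigr)\frac{\cE(f)}\gamma.
 \label{eq:killed}
\end{equation}
Let $Q$ be the restriction of $P$ to $\Om\setminus\{v\}$. It is
self-adjoint with nonnegative entries, so its norm is its top eigenvalue.
Taking $E=\Om\setminus\{v\}$ shows that this norm is at most
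$1-\gamma\pi_v$. Hence
\begin{equation}
 \Pp(\tau_v>i)\le\eta(1-\gamma\pi_v)^i,\qquad
 \Pp_x(\tau_v>i)\le m^{3/2}(1-\gamma\pi_v)^i\quad(x\in\sG),
 \label{eq:tails}
\end{equation}
and in particular
\[
 M:=\max_{x\in\sG}\E_x\tau_v=\tO(1/\gamma).
\]
The first estimate in \eqref{eq:tails} applies to any state $z$ in place of
$v$, and gives $\E\tau_z\le1/(\gamma\pi_z)$. We shall also use the
inequality $\Pp_v\le\Pp/\pi_v$ between measures.

Taking $E=\sB$ in \eqref{eq:killed} shows that the nonnegative self-adjoint
matrix $Q+\lambda\operatorname{diag}(\one_\sB)$ has norm less than one.
Define $\psi=\sum_{j\ge0}(Q+\lambda\operatorname{diag}(\one_\sB))^j\one$ off
$v$, and $\psi(v)=0$. Then
\begin{equation}
 \psi>0\quad\text{and}\quad\psi-P\psi\ge\lambda\one_\sB\psi
 \qquad\text{on }\Om\setminus\{v\}.
 \label{eq:psi}
\end{equation}

\begin{lemma}[Uniform hitting bound]
\label{lem:hitting}
The numbers $p_j=\max_x\Pp_x(\tau_v>j)$ satisfy
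\[
 p_L+\gamma\sum_{j\ge L}\sqrt{p_j}=O(m^{-2}).
\]
In particular, $\max_x\E_x\tau_v=O(m/\gamma)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the geometric relabeling of $\psi$ whose nodes are $0$ and the
values of $\psi$ on $\sB$. Then $1\le\phi\le(5/4)^m$, and
$P\phi\le(1-\lambda/5)\phi$ on $\sB$. From any start, the chain thus stays
in $\sB$ through time $i$ with probability at most
$(5/4)^me^{-\lambda i/5}$. On leaving $\sB$ it is at $v$ or in $\sG$. By
\eqref{eq:tails},
\[
 p_j\le(5/4)^me^{-\lambda\lfloor0.99j\rfloor/5}
 +m^{3/2}e^{-\gamma\pi_vj/100}.
\]
For $j\ge L$ we have $\gamma j\ge\frac65m-2$, so
$(5/4)^m\le Ce^{0.186\gamma j}$. Also $0.99\lambda/5\ge0.196\gamma$. Hence
$p_j\le Cm^{3/2}e^{-\gamma\pi_vj/100}$ for $j\ge L$. The lemma follows
because $\gamma\pi_vL\ge m/(C\log m)$.
\end{proof}

\subsection{A Hardy inequality for excursions}

Cut $\{1,\ldots,S\}$ immediately after every time $t$ with $X_t=v$, and
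call the resulting intervals \emph{excursions}. For an $(\cF_t)$-adapted
sequence $\xi=(\xi_t)_{1\le t\le S}$, define the seminorm
\[
 [\xi]^2=\E\sum_{\text{excursions }\mathfrak e}
 \Bigl(\sum_{t\in\mathfrak e}\xi_t\Bigr)^2.
\]
It satisfies $[\xi]\le\sum_t\|\xi_t\|$. For $E\subseteq\Om$, write
$\xi^E_t=\xi_t\one_E(X_t)$. Let $\sh(E)$ be the least constant such that
\[
 [\xi^E]^2\le\sh(E)\sum_{t=1}^S\|\xi^E_t\|^2
 \qquad\text{for every adapted }\xi.
\]
Clearly $\sh(\{v\})\le1$. By the triangle and Cauchy--Schwarz inequalities,
$\sh$ is subadditive on disjoint sets. The next lemma is where the sequence
$Y_r$ enters the lower bound.

\begin{lemma}[Excursion Hardy constants]
\label{lem:hardy}
If $E\subseteq\sG$, then $\sh(E)\le4M$. If $E\subseteq\sB$ has at most $k$
elements, where $k\ge1$, then
\[
 \sh(E)\le\frac{Y_{k-1}}\lambda-\frac14\log k.
\]
\end{lemma}

\begin{proof}
We first show that $\sh(E)\le c$ whenever $v\notin E$ and some $h\ge1$
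satisfies
\begin{equation}
 \frac1{Ph}-\frac1h\ge\frac{\one_E}c\qquad\text{on }\Om\setminus\{v\}.
 \label{eq:criterion}
\end{equation}
Put $\Sigma_0=0$. Let $\Sigma_t=0$ if $X_t=v$, and
$\Sigma_t=\Sigma_{t-1}+\xi_t^E$ otherwise. Then
\[
 \one_{\{X_t=v\}}\Sigma_{t-1}^2+Ph(X_t)\Sigma_t^2
 \le h(X_t)\Sigma_{t-1}^2+c(\xi^E_t)^2.
\]
Indeed, this follows from $h\ge1$ if $X_t=v$, from Cauchy--Schwarz if
$X_t\in E$, and from $Ph\le h$ otherwise. Since
$\E[h(X_t)\Sigma_{t-1}^2]=\E[Ph(X_{t-1})\Sigma_{t-1}^2]$, the expectations
telescope. The remaining term $Ph(X_S)\Sigma_S^2\ge\Sigma_S^2$ accounts for
an unfinished last excursion. Thus $\sh(E)\le c$.

Let $E\subseteq\sG$, and let $f(x)$ be the expected number of visits to $E$
before $\tau_v$, starting from $x$. Then $f\le M$, and $f-Pf=\one_E$ off
$v$. So $h=1+f/M$ satisfies \eqref{eq:criterion} with $c=4M$.

Now let $E\subseteq\sB$ be nonempty. Relabel $\psi$, with nodes $0$ and the
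$r\le k$ values of $\psi$ on $E$, using
\[
 y_r=\frac1{2-\lambda},\qquad s_i=\frac{y_i^2}{1+\lambda y_i}.
\]
In the coordinate $\zeta=1/y-1+\lambda$, the map
$y\mapsto y-y^2/(1+\lambda y)$ becomes
$\zeta\mapsto\zeta+1+(1-\lambda)/\zeta$. This is increasing for
$\zeta\ge1$, so Lemma~\ref{lem:concave} applies. By \eqref{eq:psi}, we get
$Py\le y$ off $v$ and $Py\le y/(1+\lambda y)$ on $E$. Hence $h=y/y_0$
satisfies \eqref{eq:criterion} with $c=1/(\lambda y_0)$. Since
$y_{i-1}\ge y_i-s_i$,
\[
 \frac1{y_0}\le\zeta_k+1,\qquad\text{where}\quad
 \zeta_0=1,\quad\zeta_{j+1}=\zeta_j+1+\frac{1-\lambda}{\zeta_j}.
\]
Let $\bar\zeta_j$ solve the same recursion with $\lambda=0$. By
\eqref{eq:Y}, $\bar\zeta_k=Y_{k-1}-1$. Both $\zeta_j$ and $\bar\zeta_j$ lie
in $[j+1,2j+1]$, and
\[
 \bar\zeta_{j+1}-\zeta_{j+1}
 =(\bar\zeta_j-\zeta_j)\Bigl(1-\frac{1-\lambda}{\zeta_j\bar\zeta_j}\Bigr)
 +\frac\lambda{\bar\zeta_j}.
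\]
As $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$, we conclude that
$\bar\zeta_k-\zeta_k\ge\frac\lambda2\sum_{j<k}(2j+1)^{-1}
\ge\frac\lambda4\log k$.
\end{proof}

For large $m$, the lemma implies
\begin{equation}
 \gamma\bigl(\sh(\sB)+6\bigr)\le
 \Lambda_*:=(1+\varepsilon)Y_{m-2}-\sigma-2\gamma,
 \qquad \sh(E)=O(m/\gamma)\quad(E\subseteq\Om).
 \label{eq:hB}
\end{equation}
For the first bound, take $k=m-1$ if $\sigma=0$, and $k=m-2$ if
$\sA\ne\emptyset$. If $|\sG|\ge m^{1/4}$, split $\sB$ into $\sB\cap\sG$ and
$\sB\setminus\sG$ to get
$\gamma\sh(\sB)\le\tO(1)+(1+\varepsilon)(Y_{m-2}-\lfloor m^{1/4}\rfloor)$.
The second bound follows by subadditivity.

\section{The excursion energy}
\label{sec:energy}

We now bound $\Var(V_S)$ through the excursion energy $[g]^2$ of
$g=(g_t)_{1\le t\le S}$. Viewed from the right endpoint, these increments
form a martingale in $t$:
\[
 G_t:=g_{-t,0}=\E[\Delta_{-n}\mid\cF_{-t,0}].
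\]
By stationarity, $\|g_t\|^2\le2\cD$, and the quantities
\[
 a_t=\E[g_t^2\one_{\{X_t\notin\sB\}}],\qquad
 b_t=\E[g_t^2\one_{\{X_t\in\sB\}}]
\]
are nondecreasing in $t$.

\subsection{Reduction to excursions}

\begin{lemma}[Approximate orthogonality]
\label{lem:reduction}
We have
\[
 \Var(V_S)\le[g]^2+o(m^2+\eta T)\,\cD/\gamma^2.
\]
\end{lemma}

\begin{proof}
Let $J$ be the last time $j\le-L$ with $X_j=v$. Split
$g_t=\tilde g_t+\hat g_t$, where
\[
 \tilde g_t=\E[\Delta_{t-n}\one_{\{J>t-n\}}\mid\cF_t],\qquad
 \hat g_t=\E[\Delta_{t-n}\one_{\{J\le t-n\}}\mid\cF_t].
\]
Since $S-n=-L-1$ and $\{J=s\}\in\cF_{s,t}$, telescoping gives
\[
 \E\Bigl[\sum_{r=t+1}^S\tilde g_r\Bigm|\cF_t\Bigr]
 =\sum_{s=t-n+2}^{-L}\E[\one_{\{J=s\}}(H_s-H_{t-n+1})\mid\cF_t]
 =\sum_{s=t-n+2}^{-L}\E[\one_{\{J=s\}}D_{s,t}\mid\cF_t].
\]
By Lemma~\ref{lem:completion}, this vanishes on $\{X_t=v\}$. Thus the cross
terms between different excursions in $(\sum_t\tilde g_t)^2$ have mean zero
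given $\cF_0$. For every event $\mathcal O\in\cF_0$ we obtain
$\|\one_{\mathcal O}\sum_t\tilde g_t\|=[\one_{\mathcal O}\tilde g]$, and
hence
\begin{equation}
 \|\one_{\mathcal O}(V_S-V_0)\|
 \le[\one_{\mathcal O}g]+2\sum_t\|\one_{\mathcal O}\hat g_t\|.
 \label{eq:split}
\end{equation}

The event $\{J\le t-n\}$ says that the reversed chain avoids $v$ at times
$L,\ldots,L+S-t$. Applying the strong Markov property at its first visit to
$v$, and then \eqref{eq:tails}, gives
\[
 \Pp(J\le t-n\mid\cF_t)
 \le\one_{\{X_0\ne v\}}\,p_{L+S-t}
 +\frac\eta{\pi_v}(1-\gamma\pi_v)^{S-t}.
\]
Take $\mathcal O=\{X_0=v\}$. Conditional Cauchy--Schwarz and
Lemma~\ref{lem:hitting} yield
\[
 \sum_t\|\one_{\mathcal O}\hat g_t\|=\tO(\sqrt{\eta\cD}/\gamma),\qquad
 \sum_t\|\hat g_t\|=\tO(\sqrt\cD/\gamma).
\]
Let $c$ be the value of $V_0$ on $\mathcal O$. By \eqref{eq:killed} and
Lemma~\ref{lem:ends}(a), $\|V_0-c\|=\tO(\sqrt\cD/\gamma)$. Applying
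\eqref{eq:split} to $\mathcal O$ and to its complement, we get
\begin{equation}
\begin{aligned}
 \|\one_{\mathcal O}(V_S-c)\|
 &\le[\one_{\mathcal O}g]+\tO(\sqrt{\eta\cD}/\gamma),\\
 \|\one_{\mathcal O^c}(V_S-c)\|
 &\le[\one_{\mathcal O^c}g]+\tO(\sqrt\cD/\gamma).
\end{aligned}
 \label{eq:two-sectors}
\end{equation}

By \eqref{eq:hB}, $[\one_{\mathcal O}g]^2=O(mT)\cD/\gamma^2$. From any
start, the expected time spent outside $v$ in $n$ steps is at most
$\max_x\E_x\tau_v+n\eta/\pi_v$. So \eqref{eq:hB} and
Lemma~\ref{lem:carleson} give
\[
 [\one_{\mathcal O^c}g]^2
 \le O(m/\gamma)\sum_t\E[G_t^2\one_{\{X_{-t}\ne v\}}]
 =\tO\bigl(m(m+\eta T)\bigr)\cD/\gamma^2.
\]
Square and add the two inequalities in \eqref{eq:two-sectors}. The main
terms add up to $[g]^2$. The rest is $\tO(m+\sqrt{m\eta T})\cD/\gamma^2$.
This proves the lemma, since
$\sqrt{m\eta T}\le m^{-1/2}(m^2+\eta T)$.
\end{proof}

\subsection{Loop reversal at a frequently visited state}

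Put $\ell=\lceil m^{1/4}/\gamma\rceil$, and let $\chi_t$ be the indicator
that $t\ge\ell$ and that none of $X_{t-\ell},\ldots,X_t$ equals $v$. The
next lemma says that the energy at a state of $\sA$ cannot concentrate on
the visits that occur late in a long excursion.

\begin{lemma}[Late visits carry little energy]
\label{lem:loop}
We have
\[
 \sum_{t=1}^S\|\chi_tg_t^\sA\|^2=O(m^{-1/8})\,n\,a_S.
\]
\end{lemma}

\begin{proof}
Fix $z\in\sA$ and work under $\Pp_z$ with the reversed chain
$\widehat X_s=X_{-s}$. Let $\mathcal G_s=\cF_{-s,0}$, and let $\chi$ be the
indicator that $\widehat X_0,\ldots,\widehat X_\ell$ avoid $v$. It suffices
to prove
\begin{equation}
 \sum_{t=\ell}^S\E_z[\chi G_t^2]=O(m^{-1/8})\,n\,\E_zG_S^2,
 \label{eq:loop-goal}
\end{equation}
for we may then multiply by $\pi_z$, sum over $z$, and use stationarity.

First consider the times at which $\widehat X_s=z$. Reversing the closed
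word $(\widehat X_0,\ldots,\widehat X_s)$ preserves its probability. By
Lemma~\ref{lem:completion}, it also preserves $G_s$. Therefore, for
$\ell\le s\le S$,
\[
 \E_z[\chi\one_{\{\widehat X_s=z\}}G_s^2]=\E_z[\alpha_sG_s^2],\qquad
 \alpha_s=\one_{\{\widehat X_s=z;\
 \widehat X_{s-\ell},\ldots,\widehat X_s\ne v\}}.
\]
Put $\alpha_s=0$ for $s<\ell$. From any time on, the conditional expected
number of visits to $z$ before the next visit to $v$ is at most $M$. At any
fixed lag after that visit to $v$, the conditional mean of $\alpha$ is at
most $\pi_v^{-1}\pi_z\Pp_z(\tau_v>\ell)\le\pi_z/m$, by reversal and
\eqref{eq:tails}. Since $z\in\sA$, we have $1/\gamma\le n\pi_z/\sqrt m$.
Lemma~\ref{lem:carleson} with $c=M+n\pi_z/m$ now gives
\begin{equation}
 \sum_{s=\ell}^S\E_z[\chi\one_{\{\widehat X_s=z\}}G_s^2]
 =\tO(n\pi_zm^{-1/2})\,\E_zG_S^2.
 \label{eq:loop-times}
\end{equation}

Next fix $\ell\le t\le S-nm^{-1/8}$, and let
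$N=\lceil n\pi_zm^{-1/4}\rceil\le2n\pi_zm^{-1/4}$. Let
$s_1<\cdots<s_N$ be the first $N$ times $s\ge t$ with $\widehat X_s=z$.
Passing through $v$ shows that
\[
 \max_x\E_x\tau_z\le O(m/\gamma)+\frac1{\gamma\pi_v\pi_z}=\tO(nm^{-1/2}).
\]
The mean return time to $z$ is $1/\pi_z$, so
$\E_z[s_N-t\mid\mathcal G_t]=O(nm^{-1/4})$. By Markov's inequality,
$\Pp_z(s_N>S\mid\mathcal G_t)=O(m^{-1/8})$. Optional stopping at
$s_j\wedge S$ and Cauchy--Schwarz give
\[
 G_t^2\le2\,\E_z[G_{s_j}^2\one_{\{s_j\le S\}}\mid\mathcal G_t]
 +O(m^{-1/8})\,\E_z[G_S^2\mid\mathcal G_t].
\]
Multiply by the $\mathcal G_t$-measurable variable $\chi$, take
expectations, and average over $j\le N$. By \eqref{eq:loop-times},
\[
 \E_z[\chi G_t^2]\le\bigl(\tO(m^{-1/4})+O(m^{-1/8})\bigr)\E_zG_S^2.
\]
Each of the remaining $O(nm^{-1/8})$ values of $t$ contributes at most
$\E_zG_S^2$. This proves \eqref{eq:loop-goal}.
\end{proof}

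Write $g^\circ=g-g^\sA=g^{\sB\cup\{v\}}$.

\begin{lemma}[Removing the frequently visited states]
\label{lem:remove}
We have
\[
 [g]^2\le[g^\circ]^2+o(1)\,\frac n\gamma(\cD+ma_S).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:hardy} gives $[g^\sA]^2=\tO(n/\gamma)a_S$. The cross term is
twice the expected sum of $g_t^\circ g_r^\sA$ over pairs $t,r$ in a common
excursion. We bound its absolute value in three ranges.

There are at most $(2\ell+1)n$ pairs with $|t-r|\le\ell$. They contribute
$O(m^{1/4}n/\gamma)\sqrt{\cD a_S}$.

If $t-r=i>\ell$, the chain starts in $\sA$ at time $r$ and avoids $v$
through time $t-1$. By Cauchy--Schwarz and the Markov property at $r$, such
a pair contributes at most
$(2\cD a_S\max_{z\in\sA}\Pp_z(\tau_v>i-1))^{1/2}$. By \eqref{eq:tails}, the
total is $O(n/\gamma)\sqrt{\cD a_S}$.

If $r-t>\ell$ and $X_r\in\sA$, then $\chi_r=1$. By Cauchy--Schwarz over
excursions, these pairs contribute at most
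$\bigl[\,|g^\circ|\,\bigr]\cdot\bigl[\,\chi|g^\sA|\,\bigr]$. By
\eqref{eq:hB} and Lemmas~\ref{lem:hardy} and~\ref{lem:loop}, this is at most
\[
 \bigl(O(m/\gamma)\,n\cD\bigr)^{1/2}
 \bigl(\tO(1/\gamma)\,m^{-1/8}na_S\bigr)^{1/2}
 =\tO(m^{7/16}n/\gamma)\sqrt{\cD a_S}.
\]
All three bounds are $o(n/\gamma)\sqrt{m\cD a_S}$, and
$\sqrt{m\cD a_S}\le\cD+ma_S$.
\end{proof}

\subsection{The sharp energy bound}

\begin{proposition}[Excursion energy]
\label{prop:energy}
We have
\[
 \gamma^2[g]^2/\cD\le\gamma S\,(Y_{m-2}-2\gamma-\sigma)+o(m^2+\sigma T).
\]
\end{proposition}

\begin{proof}
Put $\varepsilon_t=\varepsilon+p_{n-t}$. The strong Markov property at
$\tau_v$ gives $P^{n-t}(x,\sB)\le\varepsilon_t$ for every $x$. Thus the
weight $w=\one_\sB+\varepsilon_t\one_{\sB^c}$ satisfies
$P^{n-t}w\le2\varepsilon_t$. By Lemma~\ref{lem:share},
\[
 \frac{b_t}{1+2\varepsilon_t}+\frac{a_t}3
 =\E\Bigl[\frac{w(X_t)}{w(X_t)+2\varepsilon_t}\,g_t^2\Bigr]\le\cD,
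\]
and hence
\begin{equation}
 b_t+a_t/3\le(1+2\varepsilon_t)\cD.
 \label{eq:budget}
\end{equation}
Next, $[g^\circ]\le(\sh(\sB)\sum_tb_t)^{1/2}+(\sum_ta_t)^{1/2}$. By
Cauchy--Schwarz and \eqref{eq:hB},
\begin{equation}
 [g^\circ]^2\le\frac{\Lambda_*}\gamma\sum_{t=1}^S(b_t+a_t/6).
 \label{eq:gcirc}
\end{equation}

If $\sigma=0$, then $g=g^\circ$. By \eqref{eq:budget}, \eqref{eq:gcirc} and
Lemma~\ref{lem:hitting},
\[
 \gamma^2[g]^2/\cD\le\gamma S(Y_{m-2}-2\gamma)+O(m\varepsilon T+1).
\]
The error is $\tO(m^{7/4})$ by \eqref{eq:epsilon}.

If $\sigma=1$, use Lemma~\ref{lem:remove}, \eqref{eq:gcirc} and the
monotonicity of $a_t$ and $b_t$. Since $S\Lambda_*=(1+o(1))nm$,
\[
 [g]^2\le\frac{S\Lambda_*}\gamma\Bigl(b_S+\frac{a_S}6\Bigr)
 +o(1)\frac n\gamma(\cD+ma_S)
 \le\frac{S\Lambda_*}\gamma\Bigl(b_S+\frac{a_S}3\Bigr)
 +o(1)\frac{n\cD}\gamma.
\]
Now apply \eqref{eq:budget} at $t=S$. The claim follows because
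$m\varepsilon\le m\varepsilon_S=o(1)$.
\end{proof}

\section{Proof of the exact formula}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We show that, for $m$ large and every triple $(P,n,F)$,
\begin{equation}
 \cR\le Y_{m-2}-2\gamma.
 \label{eq:final}
\end{equation}
The right side is at least $m$ by \eqref{eq:Y}, so we may assume
\eqref{eq:assume}. Since $m\le\gamma(L+1)\le\frac65m$,
\[
 \frac2{\sqrt6}\gamma^2(L+1)^2\le\frac{49}{50}\,m\gamma(L+1)
 \le\gamma(L+1)(Y_{m-2}-2\gamma)-\frac{m^2}{50}.
\]
By \eqref{eq:epsilon}, $\eta T\le m^2+\sigma T$. Combining
Lemma~\ref{lem:ends}(b), Lemma~\ref{lem:reduction} and
Proposition~\ref{prop:energy}, we obtain
\[
 T\cR=\frac{\gamma^2\Var(H_0)}\cD
 \le T(Y_{m-2}-2\gamma)-\frac{m^2}{50}-\sigma\gamma S+o(m^2+\sigma T).
\]
As $\gamma S=(1-o(1))T$, the two negative terms absorb the error for all
$m$ beyond an absolute threshold. This proves \eqref{eq:final}.

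Take the supremum over $F$. If $\Gap(P)\le1$, then
\[
 \frac{\Gap(P)}{n\Gap(\tP_n)}\le Y_{m-2}-2\gamma<Y_{m-2}.
\]
If $\Gap(P)>1$, the same ratio is at most $\frac m{m-1}(Y_{m-2}-2)$. This is
less than $Y_{m-2}$, because $Y_{m-2}<2m$ for $m\ge3$. If the count support
is a single point, the ratio is at most $2$. Thus \eqref{eq:exact} holds in
every case. The upper bound in \eqref{eq:XZ} then gives
$c_m^\star=q_{m-2}$, and the strict inequality shows that the infimum is
not attained.
\end{proof}

\section{Conclusion}

For all sufficiently large $m$, the nested rare-state family of Xiang and
Zhang determines the optimal constant exactly:
$C_m^{\mathrm{opt}}=1/q_{m-2}$. In their construction the recursion arises
from optimizing product test functions. In the lower bound it arises from
the intercepts of a concave polygon with at most one vertex for each rare
state. Theorem~\ref{thm:kernel} shows that rare states are also necessary,
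since a cost of order $m$ forces $\pi_{\min}$ to be exponentially small.

The identity $c_m^\star=q_{m-2}$ is now known for $m=2$, by~\cite{XZ}, and
for $m\ge m_0$. Our argument absorbs its errors by powers of $m$, so it does
not reach the finitely many values in between. We also leave open whether
the term $\sqrt\kappa\log(2\kappa)$ in Theorem~\ref{thm:kernel} has the best
possible order.

\end{document}
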